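# Which age groups must be counted? Identifiability of partially observed branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary branching process with immigration that has a juvenile group and $K$ fertile adult groups. A census records, in each time slot, one pooled count of some of these groups. Under a non-degeneracy condition, and without parametric assumptions, we prove that the census determines all survival probabilities, offspring laws and immigration laws if and only if it includes both the youngest and the oldest group. In the Poisson case the criterion is that it includes the youngest group. Both dichotomies hold at every admissible parameter value. We also construct a consistent nonparametric estimator.

## 1. Introduction

This paper concerns a population divided into age groups $0,1,\ldots,K$, where group $0$ holds the *juveniles* and the other groups hold the *adults*. Individuals age, reproduce and die at random, and immigrants may join any group. Write $W_n^{(k)}$ for the size of group $k$ at time $n$. An observer sees only the groups in a set $C\subseteq\{0,\ldots,K\}$ and cannot tell them apart, so that the data are the *pooled counts*
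$$Z_n:=\sum_{k\in C}W_n^{(k)}.$$
Our objective is to find the sets $C$ for which the law of $(Z_n)$ determines the model.

The question is prompted by an asymmetry found by Baldassarri, Mandjes and Wang [1]. For $K=1$, with Poisson offspring and Poisson immigration of juveniles, they compare the three possible censuses. They find that the parameters can be recovered from the total population or from the juveniles, but not from the adults. They also formulate the model for general $K$, without settling its identifiability. Their comparison leaves open what rule lies behind the three cases, and how much of it is due to the Poisson assumption.

Our main result, Theorem 3.1, gives the rule when the offspring and immigration laws are unknown:

> The census identifies the model if and only if $\{0,K\}\subseteq C$.

When this condition holds, the counts also reveal $K$ and $C$, as well as the laws governing groups that are never seen. When it fails, every model has a continuum of observationally equivalent ones. Thus the sum of the two extreme groups suffices however large $K$ is, whereas counting everyone except the oldest does not. No moments beyond the first are needed.

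For $K=1$ the theorem says that neither group suffices alone, although their sum does. The asymmetry in [1] is therefore a consequence of the parametric assumption. Theorem 4.1 shows that it persists for every $K$: within the Poisson family the criterion is $0\in C$.

Several earlier works address identifiability with hidden types. Larédo, David and Garnier [6] determine the identifiable parameter combinations of a five-stage Poisson plant model with unobserved seeds. Hasanli, Mandjes and Wang [4] identify a Poisson–Bernoulli network of two-type branching processes from aggregated counts. Both treat a parametric family under one fixed scheme of partial observation. Dragomir, Allman and Rhodes [3] prove generic identifiability of a multitype pure-birth process from its family tree, which is not observed here. Chen and Hyrien [2] describe classes of continuous-time age-dependent processes that share their population-size distribution. We know of no earlier characterization of the identifying censuses.

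More broadly, our approach borrows from the realization theory of nonlinear systems [9]. We regard the recursion for the generating functions as a control system whose inputs are the arguments of these functions. Transporting vector fields along the dynamics, as in Section 3.3, is a standard device in that area [5]. We use no theorem from that theory. The work lies in proving the required non-degeneracy and uniqueness for every admissible model.

The paper is structured as follows. Section 2 sets up the model and its generating functions, and Section 3 proves the main result. Section 4 treats the Poisson case and consistent estimation. Section 5 discusses the assumptions and some open questions.

## 2. Model and generating functions

### 2.1. Model description, census

We use the dynamics of [1, Section 4.2]. For $K\ge1$,
$$W^{(0)}_{n+1}=I^{(0)}_n+\sum_{k=1}^K\sum_{i=1}^{W_n^{(k)}}G^{(k)}_{n,i},\qquad W^{(k)}_{n+1}=I^{(k)}_n+\mathrm{Bin}\big(W_n^{(k-1)},p_k\big),\quad 1\le k\le K.$$
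Here $I_n^{(k)}$ and $G_{n,i}^{(k)}$ are copies of $\mathbb N_0$-valued variables $I^{(k)}$ and $G^{(k)}$. All these variables and all survival trials are independent. Put $I:=\sum_kI^{(k)}$. The stability condition is
$$\mathbb E[I]<\infty,\qquad \varrho:=\sum_{k=1}^Kp_1\cdots p_k\,\mathbb E[G^{(k)}]<1.\tag{S}$$
Under (S), the expected size of the family of one individual decays geometrically in time. Superposing the families of all past immigrants gives the unique stationary version of the process (cf. [8]), with which we work throughout.

We also impose the non-degeneracy condition
$$\begin{gathered}0<p_k<1,\qquad \mathbb P(G^{(k)}=0)>0,\qquad \mathbb P(G^{(k)}=1)>0\qquad(1\le k\le K),\\ 0<\mathbb P(I=0)<1,\qquad\text{and}\quad \mathbb P(G^{(1)}\ge2)>0\ \text{ if }K=1.\end{gathered}\tag{N}$$
Some of the groups may receive no immigrants.

A *model* $\theta$ consists of $K$, a non-empty census set $C$, the $p_k$, and the laws of the $G^{(k)}$ and $I^{(k)}$. It is *admissible* if (S) and (N) hold. Objects belonging to a second model $\tilde\theta$ carry a tilde.

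### 2.2. Generating functions

Let $g_k$ and $h_k$ be the probability generating functions of $G^{(k)}$ and $I^{(k)}$. Set $g_0\equiv1$, $p_{K+1}:=0$ and $q_k:=1-p_k$. For $x=(x_0,\ldots,x_K)$ define $h(x):=\prod_kh_k(x_k)$ and $f=(f_0,\ldots,f_K)$, where
$$f_k(x):=(q_{k+1}+p_{k+1}x_{k+1})\,g_k(x_0).$$
The map $f$ is holomorphic on $\{x\in\mathbb C^{K+1}:|x_0|<1\}$, and
$$\det \mathrm df(x)=\pm\,p_1\cdots p_K\;g_K'(x_0)\prod_{k=1}^{K-1}g_k(x_0).\tag{2.1}$$
By (N), this determinant is non-zero when $x_0\in[0,1)$.

Put $\epsilon_k:=\mathbf 1\{k\in C\}$ and $D_tx:=(t^{\epsilon_k}x_k)_k$, with $0^0=1$. For $\mathbf s=(s_0,s_1,\ldots)$ in $\mathbb S:=[0,1]^{\mathbb N_0}$, let $F_k(\mathbf s)$ be the expectation of $\prod_ns_n^{Z_n}$ for the process *without* immigration, started from one individual in group $k$. This process dies out, so $F=(F_0,\ldots,F_K)$ is continuous on $\mathbb S$ in the product topology.

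With $\sigma$ denoting the left shift, the branching property gives $F(\mathbf s)=D_{s_0}f(F(\sigma\mathbf s))$. Hence
$$F(ts_0,s_1,\ldots)=D_tF(\mathbf s),\qquad F(1,\mathbf s)=f(F(\mathbf s)).\tag{2.2}$$
An identity between functions of $F$ and $\tilde F$ on $\mathbb S$ therefore survives two operations. *Scaling* replaces $(F,\tilde F)$ by $(D_tF,\tilde D_t\tilde F)$, and *advancing* replaces it by $(f(F),\tilde f(\tilde F))$. Note also that $F(1,1,\ldots)=\mathbf 1$ and $F_0(\mathbf s)\ge q_1s_0$, and that $F_k$ depends on $s_0$ exactly when $k\in C$.

Let $\Psi$ be the generating function of the stationary vector of group sizes. It satisfies $\Psi=h\cdot(\Psi\circ f)$. Moreover $\Psi(0)=\prod_{n\ge0}h(f^n(0))>0$, because $h(0)>0$, $\mathbb E[I]<\infty$ and $f^n(0)\to\mathbf 1$ geometrically. If $s_n=1$ for all large $n$, the stationary counts satisfy
$$\mathbb E\Big[\prod_{n\ge0}s_n^{Z_n}\Big]=\Psi(F(\mathbf s))\prod_{n\ge1}h(F(\sigma^n\mathbf s)).\tag{2.3}$$

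We give the monomial $x^\alpha$ the *weight* $\sum_k\epsilon_k\alpha_k$, and "homogeneous" always refers to this weight. Let $\mathscr A$ be the class of polynomials in $x_1,\ldots,x_K$ whose coefficients are analytic functions of $x_0\in[0,1)$. If $0\in C$ and $\chi\in\mathscr A$, then for small $t$
$$\chi(D_tx)=\sum_{j\ge0}t^j\,[\chi]_j(x),$$
where $[\chi]_j$ is a homogeneous *polynomial* of weight $j$.

For $m\ge K$ and $\mathbf t\in[0,1)^{m+1}$, put
$$T_{\mathbf t}:=D_{t_0}\circ f\circ D_{t_1}\circ\cdots\circ f\circ D_{t_m}.$$
This map sends $[0,1]^{K+1}$ into $Q:=[0,1)^{K+1}$.

**Lemma 2.1.** *Let the model be admissible with $\{0,K\}\subseteq C$, and put $x^*:=F(0,0,\ldots)$.*

*(a) $T_{\mathbf 0}x=x^*$ for every $x\in\mathbb C^{K+1}$.*

*(b) Let $\Sigma\subseteq\mathbb C^{K+1}$ be closed and non-empty. Suppose that $D_t\Sigma\subseteq\Sigma$ for $0<t<1$, and that $f(x)\in\Sigma$ whenever $x\in\Sigma$ and $x_0\in[0,1)$. Then $F(\mathbb S)\subseteq\Sigma$.*

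*(c) If $P$ is a polynomial and $P(F)\not\equiv0$, then $\{P(F)\ne0\}$ is open and dense in $\mathbb S$.*

*(d) Let $\chi$ be analytic on $Q$. The Taylor coefficients of $\mathbf t\mapsto\chi(T_{\mathbf t}x)$ at $\mathbf 0$ are polynomials in $x$. If $\chi$ is non-constant, so is one of these polynomials.*

*Proof.* (a) The vector $D_0x$ vanishes in coordinates $0$ and $K$. On $\{x_0=0\}$, coordinate $k$ of $D_0f(x)$ depends only on $x_{k+1}$, and it is zero for $k\in\{0,K\}$. After $K$ steps all dependence on $x$ has therefore disappeared. Finally, $T_{\mathbf 0}x^*=x^*$.

(b) Being closed, $\Sigma$ is also invariant under $D_0$, so $x^*\in\Sigma$ by (a). By induction, $\Sigma$ contains $F(s_0,\ldots,s_n,0,0,\ldots)$ whenever all $s_i<1$. Such sequences are dense in $\mathbb S$.

(c) For all large $n$, the function $P(F(s_0,\ldots,s_n,0,0,\ldots))$ is analytic on $[0,1)^{n+1}$ and not identically zero. It is thus non-zero on a dense subset.

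(d) In forming $T_{\mathbf t}x$, each $g_k$ is evaluated at a power series in $\mathbf t$ without constant term. By induction, the Taylor coefficients of $T_{\mathbf t}x$ are polynomials in $x$. Its constant term is $x^*\in Q$, which proves the first claim.

If all coefficients of $\chi(T_{\mathbf t}x)$ are constant, then by analyticity $\chi(T_{\mathbf t}x)$ is independent of $x\in Q$ for every $\mathbf t$. When all $t_i>0$, the map $T_{\mathbf t}$ is a local diffeomorphism by (2.1). So $\chi$ is constant on an open set, and hence on $Q$. $\square$

## 3. Identifiability

### 3.1. Main result

Call two models *equivalent* if their stationary count processes have the same law.

**Theorem 3.1 (Identifying censuses).** *Let $\theta$ be admissible.*

*(i) Suppose that $\{0,K\}\subseteq C$. If $\tilde\theta$ is an equivalent admissible model with $\{0,\tilde K\}\subseteq\tilde C$, then $\tilde\theta=\theta$.*

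*(ii) If $0\notin C$, then for every $p\in(p_1,1)$ there is an equivalent admissible model with the same $K$ and $C$ and with $\tilde p_1=p$. If $K\notin C$, the same holds with $p_K$ in place of $p_1$.*

*Proof of (ii).* Let $0\notin C$ and $a:=p_1/p$. Mark each new juvenile with probability $a$, and let only marked juveniles mature, each with probability $p$. Deleting the unmarked juveniles leaves all adult groups unchanged. The resulting model has
$$\tilde p_1=p,\qquad\tilde g_k(u)=g_k(1-a+au),\qquad\tilde h_0(u)=h_0(1-a+au).$$

Now let $K\notin C$ and $a:=p_K/p$. Let members of group $K-1$ survive with probability $p$, and declare a survivor sterile with probability $1-a$. Also delete the immigrants into group $K$, and treat their offspring as juvenile immigrants. This leaves the joint law of groups $0,\ldots,K-1$ unchanged, and gives
$$\tilde p_K=p,\qquad\tilde g_K=1-a+ag_K,\qquad\tilde h_K\equiv1,\qquad\tilde h_0=h_0\cdot(h_K\circ g_K).$$
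Both constructions preserve (S) and (N). $\square$

The substance of the theorem is part (i). In the next subsection we derive it from the following proposition, whose proof is given in Section 3.3.

**Proposition 3.2 (Algebraic independence).** *In an admissible model with $\{0,K\}\subseteq C$, no non-zero polynomial $P$ satisfies $P(F)\equiv0$.*

### 3.2. Recovering the model

Let $\theta$ and $\tilde\theta$ be as in Theorem 3.1(i). Part (A) eliminates the immigration and produces a polynomial identity between $F$ and $\tilde F$. Parts (B) and (C) deduce that $F_0=\tilde F_0$. Part (D) recovers survival and reproduction, and part (E) recovers the immigration.

**(A) Common polynomials.** Let $\mathscr P$ be the set of pairs $(P,\tilde P)$ of complex polynomials with $P(F)=\tilde P(\tilde F)$ on $\mathbb S$. Define
$$\chi(x):=\sum_{k\in C}x_k\,\partial_k\log\Psi(x),$$
which is analytic on $Q$. Only the first factor in (2.3) involves $s_0$. Applying $s_0\,\partial_{s_0}\log$ to (2.3) and using continuity, we get $\chi(F(\mathbf s))=\tilde\chi(\tilde F(\mathbf s))$ whenever $s_0,s_1<1$.

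Take $m=\max(K,\tilde K)$ and insert the sequence $(t_0,\ldots,t_{m-1},t_ms_0,s_1,\ldots)$. This gives
$$\chi(T_{\mathbf t}F)=\tilde\chi(\tilde T_{\mathbf t}\tilde F)\quad\text{on }\mathbb S.\tag{3.1}$$
We have $\chi(0)=0$, and $\chi\not\equiv0$ because $\mathbb P(Z_0>0)>0$. By Lemma 2.1(d), $\mathscr P$ contains a pair with $P$ non-constant. By Proposition 3.2, $\tilde P$ is then non-constant too.

Scaling and advancing show that, with $(P,\tilde P)$, the set $\mathscr P$ contains
$$([P]_j,[\tilde P]_j)\quad\text{and}\quad([P\circ f]_j,[\tilde P\circ\tilde f]_j)\qquad\text{for all }j.$$
For a homogeneous $P=\sum c_\alpha x^\alpha$ we have
$$P\circ f=\sum_\alpha c_\alpha\prod_{k=1}^Kg_k(x_0)^{\alpha_k}\;\prod_{k=0}^{K-1}(q_{k+1}+p_{k+1}x_{k+1})^{\alpha_k}.\tag{3.2}$$
Since $K\in C$, the exponent $\alpha_K$ is determined by the other exponents. The rightmost products in (3.2) are therefore linearly independent, and different terms cannot cancel. Thus, if $x_k$ occurs in $P$, then $x_{k+1}$ occurs in $P\circ f$, with indices taken modulo $K+1$. We conclude that
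$$\text{every variable occurs in }P\text{ for some homogeneous pair }(P,\tilde P)\in\mathscr P.\tag{3.3}$$
The same is true of $\tilde P$.

**(B) The identity $F_0=\tilde F_0$ when some offspring law is unbounded.** By symmetry, we may suppose that some $g_k$ is not a polynomial. Choose a homogeneous pair in which $x_k$ occurs in $P$. A product of generating functions is a polynomial only if each factor is one. By (3.2), $[P\circ f]_j\neq0$ for infinitely many $j$.

Write $[P\circ f]_j=x_0^jR_j(x)$. Here $R_j$ is a polynomial of degree at most $\deg P$ in the ratios $x_i/x_0^{\epsilon_i}$, $1\le i\le K$, so it lies in a fixed finite-dimensional space. Doing the same for $\tilde P$, we obtain
$$F_0^j\,R_j(F)=\tilde F_0^j\,\tilde R_j(\tilde F)\qquad(s_0>0).$$
By Proposition 3.2, $\tilde R_j\ne0$ whenever $R_j\ne0$. Along a subsequence, $R_j/\|R_j\|$ and $\tilde R_j/\|\tilde R_j\|$ converge to non-zero limits $R$ and $\tilde R$.

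Wherever $s_0>0$ and $R(F)\tilde R(\tilde F)\ne0$, taking $j$-th roots along this subsequence yields
$$F_0/\tilde F_0=\lim_j\big(\|\tilde R_j\|/\|R_j\|\big)^{1/j}.$$
These points are dense, by Proposition 3.2 and Lemma 2.1(c). So $F_0/\tilde F_0$ is constant, and evaluation at $(1,1,\ldots)$ shows that the constant is $1$.

**(C) The identity $F_0=\tilde F_0$ when all offspring laws are bounded.** Now $f$ and $\tilde f$ are polynomial maps, and $\mathscr P$ is closed under $(P,\tilde P)\mapsto(P\circ f,\tilde P\circ\tilde f)$. The idea is that the two maps must become singular at the same inputs.

There are $\zeta\in\mathbb C\setminus\{0\}$ and an index $i$ such that
$$\partial_if=0\quad\text{on }\{x_0=\zeta\}.\tag{3.4}$$
For $K\ge2$, take a root of $g_1$ and $i=2$. For $K=1$, take a root of $g_1'$ and $i=0$. By (N), these roots exist and are non-zero.

For $y\in\mathbb C^{\tilde K+1}$, let $\Omega(y)$ be the span of the differentials $\mathrm d\tilde P(y)$ over all pairs in $\mathscr P$. We claim that its dimension is constant. Let $\Sigma$ be the proper algebraic subset on which the dimension is not maximal. It is invariant under $\tilde D_t$ for $t\neq0$.

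Pullback by $\mathrm d\tilde f(y)$ maps $\Omega(\tilde f(y))$ into $\Omega(y)$, and it is injective when $\det\mathrm d\tilde f(y)\ne0$. Hence $\tilde f(y)\in\Sigma$ whenever $y\in\Sigma$ and $y_0\in[0,1)$. If $\Sigma$ were non-empty, it would contain $\tilde F(\mathbb S)$ by Lemma 2.1(b), contrary to Proposition 3.2. This proves the claim, and it follows that
$$\Omega(y)=\operatorname{span}\{\mathrm d(\tilde P\circ\tilde f)(y):(P,\tilde P)\in\mathscr P\}\quad\text{if }\det\mathrm d\tilde f(y)\ne0.\tag{3.5}$$

Suppose that $F_0\not\equiv\tilde F_0$. Restrict $F$ and $\tilde F$ to sequences $(s_0,\ldots,s_n,0,0,\ldots)$. They become polynomial maps on $\mathbb C^{n+1}$, and the identities defining $\mathscr P$ extend to that space.

The Zariski closures of the images of $F$ are irreducible and increase with $n$. They therefore stabilize, and by Proposition 3.2 they equal $\mathbb C^{K+1}$ for large $n$. For large $n$, moreover, $\tilde F_0/F_0$ is a non-constant rational function of $(s_1,\ldots,s_n)$. Fix an $n$ with both properties.

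Take a generic $(s_1,\ldots,s_n)$, and choose $s_0\ne0$ such that $F_0(\mathbf s)=\zeta$. Then:

- The differential $\mathrm dF(\mathbf s)$ is surjective. This holds generically, and by (2.2) it does not depend on the value of $s_0\neq0$.
- We have $\det\mathrm d\tilde f(\tilde F(\mathbf s))\ne0$. By (2.1), only finitely many values of $\tilde F_0(\mathbf s)=\zeta\,\tilde F_0/F_0$ need to be avoided.

Choose $\eta$ such that $\mathrm dF(\mathbf s)\eta$ is the unit vector $e_i$, and set $\tilde\eta:=\mathrm d\tilde F(\mathbf s)\eta$. For every pair in $\mathscr P$, the chain rule and (3.4) give
$$\mathrm d(\tilde P\circ\tilde f)(\tilde F(\mathbf s))\,\tilde\eta=\partial_i(P\circ f)(F(\mathbf s))=0.$$
By (3.5), $\tilde\eta$ is annihilated by all of $\Omega(\tilde F(\mathbf s))$. Thus, for every pair,
$$\partial_iP(F(\mathbf s))=\mathrm d\tilde P(\tilde F(\mathbf s))\,\tilde\eta=0.$$
If $P$ is homogeneous, scaling extends this to all values of $s_0$. So $\partial_iP(F)$ vanishes on $\mathbb C^{n+1}$, and hence $\partial_iP=0$. This contradicts (3.3).

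**(D) Survival and reproduction.** We now know that $F_0=\tilde F_0$. Scaling and Proposition 3.2 give the following principle:

> (H) If $\varphi\in\mathscr A$ and $\varphi(F)=c+c'\tilde F_l$ for $s_0<1$, then $\varphi-c$ is a homogeneous polynomial of weight $0$ or $1$, which vanishes if $c'=0$. In particular, the coefficient in $\varphi$ of each $x_i$, $i\ge1$, is a constant multiple of a power of $x_0$.

Suppose that $k\le\min(K,\tilde K)$ and $\tilde F_k=aF_k+b$ with $a>0$, as is the case for $k=0$. Advancing gives
$$\tilde q_{k+1}+\tilde p_{k+1}\tilde F_{k+1}=\frac{a\,g_k(F_0)\,(q_{k+1}+p_{k+1}F_{k+1})+b}{\tilde g_k(F_0)}.\tag{3.6}$$
If $k<K$, then (H), applied to the coefficient of $x_{k+1}$, shows that $g_k/\tilde g_k$ is a monomial. It is non-zero at $0$ and equals $1$ at $1$, so $g_k=\tilde g_k$.

We claim that $b=0$. If $k$ belongs to one of $C$ and $\tilde C$, it belongs to both, and we set $s_0=0$.

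Otherwise $0<k<\min(K,\tilde K)$. Suppose that $b\ne0$. As $g_k'(0)>0$, the function $b/g_k(x_0)$ has a non-zero linear term. Then (H) and (3.6) force $\tilde F_{k+1}=a'F_{k+1}+b'F_0$ with $b'\ne0$. Advancing once more,
$$\tilde q_{k+2}+\tilde p_{k+2}\tilde F_{k+2}=\frac{a'f_{k+1}(F)+b'(q_1+p_1F_1)}{\tilde g_{k+1}(F_0)}.$$
The coefficient of $x_1$ on the right is $b'p_1/\tilde g_{k+1}(x_0)$. It is non-constant and non-zero at $0$, which contradicts (H). Hence $b=0$, and evaluation at $(1,1,\ldots)$ gives $a=1$.

If $k=\tilde K$, the left-hand side of (3.6) is $1$. By (H), $p_{k+1}=0$, so $k=K$, and $g_K=\tilde g_K$. The case $k=K$ is symmetric.

In all other cases, (3.6) expresses $\tilde F_{k+1}$ as an affine function of $F_{k+1}$ with slope $p_{k+1}/\tilde p_{k+1}$. We repeat the argument with $k+1$, and find in particular that this slope is $1$. By induction,
$$K=\tilde K,\qquad f=\tilde f,\qquad F=\tilde F,\qquad C=\tilde C.$$

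**(E) Immigration.** By (3.1), Lemma 2.1(d) and Proposition 3.2, the function $\chi-\tilde\chi$ is constant. It vanishes at $0$, so $\chi=\tilde\chi$. Consequently $\Delta:=\log(\Psi/\tilde\Psi)$ satisfies $\Delta(D_tx)=\Delta(x)$ on $Q$, and so depends only on the variables outside $C$. By stationarity,
$$\Delta(x)-\Delta(f(x))=\sum_k\log\frac{h_k(x_k)}{\tilde h_k(x_k)}.\tag{3.7}$$

Suppose that $\Delta$ is non-constant, and let $j$ be the largest index with $\partial_j\Delta\not\equiv0$. Then $0<j<K$, and $\Xi(y):=y_j\,\partial_j\Delta(y)$ depends only on $y_1,\ldots,y_j$. Differentiate (3.7) in $x_{j+1}$ and multiply by $x_{j+1}+q_{j+1}/p_{j+1}$. This shows that $\Xi(f(x))$ is a function of $x_{j+1}$ alone.

For fixed $x_{j+1}$, the map $(x_0,x_2,\ldots,x_j)\mapsto(f_1,\ldots,f_j)$ is a local diffeomorphism, because $g_j'>0$ and all $g_i>0$. Thus $\Xi$ is constant on an open set, and hence on $Q$. It vanishes at $y_j=0$, so $\partial_j\Delta\equiv0$, a contradiction.

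Therefore $\Delta$ is constant, and (3.7) gives $h=\tilde h$. This proves Theorem 3.1(i). $\square$

### 3.3. Proof of algebraic independence

Let $\mathscr I$ be the ideal of polynomials $P$ with $P(F)\equiv0$, and let $V\subseteq\mathbb C^{K+1}$ be its zero set. We must show that $V=\mathbb C^{K+1}$. We first show that $V$ is a cylinder. The dynamics then act on its base by affine maps, and these leave no room for a proper subvariety.

By Lemma 2.1(c), $\mathscr I$ is prime, so $V$ is irreducible. If $P\in\mathscr I$, then $[P]_j$ and $[P\circ f]_j$ belong to $\mathscr I$ for all $j$. Hence
$$D_tV\subseteq V\quad(t\in\mathbb C),\qquad f(V\cap\{|x_0|<1\})\subseteq V.$$
Let $L:=\{w:V+\mathbb Cw=V\}$. This is a linear subspace, and it is invariant under the maps $D_t$.

**(A) The space $L$ contains a vector $v$, supported on $C$, with $v_0\ne0$.** By (2.1), $f$ is locally biholomorphic on $U:=\{|x_0|<\delta\}$ for some $\delta>0$. For $x$ in a dense subset of $V\cap U$, both $x$ and $f(x)$ are smooth points of $V$. There $\mathrm df(x)$ maps the tangent space at $x$ onto that at $f(x)$.

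By scaling invariance, the vector $(\epsilon_kf_k(x))_k$ is tangent to $V$ at $f(x)$. Its preimage $Y(x)$ under $\mathrm df(x)$ is therefore tangent to $V$ at $x$. Using $K\in C$, we find
$$Y_0=\frac{g_K(x_0)}{g_K'(x_0)},\qquad Y_{k+1}=\Big(x_{k+1}+\frac{q_{k+1}}{p_{k+1}}\Big)\Big(\epsilon_k-Y_0\,\frac{g_k'(x_0)}{g_k(x_0)}\Big),\quad 0\le k<K.$$
By continuity, $\sum_kY_k\,\partial_kP$ vanishes on $V\cap U$ for every $P\in\mathscr I$.

Let $P\in\mathscr I$ be homogeneous and let $x\in V$. Evaluating at $D_tx$ for small $t\ne0$ gives
$$\sum_kt^{1-\epsilon_k}\,Y_k(D_tx)\,\partial_kP(x)=0.$$
Each $Y_k$ depends only on $x_0$ and $x_k$. Letting $t\to0$, we obtain $\sum_kv_k\,\partial_kP(x)=0$ with $v_k:=\epsilon_kY_k(0)$. So differentiation in the direction $v$ preserves $\mathscr I$, and Taylor's formula shows that $v\in L$. Finally, $v_0=g_K(0)/g_K'(0)\neq0$.

**(B) We may also assume that $v_K\ne0$.** Put $H_u:=\{x_0=u\}$ and $H'_u:=\{x_K=u\}$. For $u\in[0,1)$, the map $f$ is an *affine* bijection from $H_u$ onto $H'_{g_K(u)}$. Its linear part is
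$$S_u:H_0\to H_0',\qquad S_uw=\big(p_1g_0(u)w_1,\ \ldots,\ p_Kg_{K-1}(u)w_K,\ 0\big).$$

Since $V=(V\cap H_0)+\mathbb Cv$, the section $V\cap H_0$ is irreducible of dimension $\dim V-1$. The coordinate $x_K$ is non-constant on $V$. Hence $f(V\cap H_0)$ is an irreducible component of $V\cap H'_{g_K(0)}$.

If $w\in L\cap H_0'$, the connected group of translations $\mathbb Cw$ preserves each component of that intersection. So $\mathbb CS_0^{-1}w$ preserves $V\cap H_0$, which means that $S_0^{-1}w\in L$.

The map $S_0^{-1}$ raises the index of each coordinate by one. Applying it repeatedly to $v$, we reach a vector of $L$ whose last coordinate is non-zero. The part of this vector supported on $C$ also lies in $L$, by scaling invariance. Adding a suitable multiple of that part to $v$, we obtain $v_0v_K\ne0$.

**(C) An irreducible affine action.** Let $\mathbb A:=\mathbb C^{K+1}/\mathbb Cv$, and let $\bar V$ be the image of $V$, a closed irreducible subvariety. Let $\Gamma$ be the algebraic group of all affine bijections of $\mathbb A$ that preserve $\bar V$.

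Since $D_tv=tv$, each $D_t$ with $t\ne0$ induces an element of $\Gamma$. All the hyperplanes $H_u$ and $H'_u$ project bijectively onto $\mathbb A$. So, for $u\in[0,1)$, the restriction $f|_{H_u}$ induces an affine bijection $\phi_u$ of $\mathbb A$. It maps $\bar V$ into itself, and hence onto itself by comparing dimensions. Thus $\phi_u\in\Gamma$.

We claim that the linear parts of the elements of $\Gamma$ act irreducibly on $\mathbb A$. Let $M\subseteq\mathbb C^{K+1}$ be the preimage of a non-zero invariant subspace. Then
$$S_u(M\cap H_0)=M\cap H_0'\ne\{0\}\qquad\text{for all }u\in[0,1).$$
Applying $S_0$ repeatedly to a non-zero vector of $M\cap H_0$, we find $w\in M\cap H'_0$ with $w_0\ne0$.

The space $M\cap H_0'$ is invariant under $S_{1/2}S_0^{-1}$. This map is diagonal, with entries $g_k(1/2)/g_k(0)$ for $0\le k<K$. The entry equals $1$ for $k=0$ and exceeds $1$ otherwise, since only juveniles are sterile. Projecting $w$ onto the eigenspace of the eigenvalue $1$ gives $e_0\in M$. Applying $S_0^{-1}$ repeatedly then gives $e_1,\ldots,e_K\in M$, which proves the claim.

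**(D) Conclusion.** The translations in $\Gamma$ form a Zariski-closed subgroup of $\mathbb A$, that is, a linear subspace. This subspace is invariant under the linear parts, so by (C) it is $\mathbb A$ or $\{0\}$. In the first case $V=\mathbb C^{K+1}$, as required. It remains to exclude the second case.

We use a standard fact [7, Chapters 19 and 22]: a complex linear algebraic group with a faithful irreducible representation has trivial unipotent radical, and all its finite-dimensional algebraic representations are completely reducible.

If $\Gamma$ contains no non-trivial translation, taking linear parts is such a representation. Write the affine action as a linear action on $\mathbb A\oplus\mathbb C$. The invariant subspace $\mathbb A$ has an invariant complement, so $\Gamma$ fixes a point of $\mathbb A$.

The preimage of that point is a line $\ell$ satisfying the hypotheses of Lemma 2.1(b). Hence $F(\mathbb S)\subseteq\ell$. In particular, $\ell=\{D_t\mathbf 1:t\in\mathbb C\}$. On this line the coordinates in $C$ are equal to each other, and the remaining coordinates equal $1$.

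Now consider $f(D_t\mathbf 1)\in\ell$ for $t\in[0,1)$. Its coordinates $1,\ldots,K$ are smaller than $1$, so $C$ contains all groups. Equating coordinates $0$ and $1$ gives
$$q_1+p_1t=(q_2+p_2t)\,g_1(t).$$
As $g_1$ is non-constant with non-negative coefficients, this forces $p_2=0$, that is $K=1$, and $g_1$ must be affine. That contradicts (N), and Proposition 3.2 is proved. $\square$

## 4. Extensions

### 4.1. The Poisson case

Consider admissible models satisfying
$$G^{(k)}\sim\mathrm{Poisson}(\nu_k),\qquad I^{(k)}\sim\mathrm{Poisson}(\lambda_k),\tag{P}$$
with $\nu_k>0$ and $\lambda_k\ge0$, and put $\nu_0:=0$. Of the two constructions in Theorem 3.1(ii), only the first preserves (P). The next result shows that there is no further obstruction.

**Theorem 4.1 (Poisson case).** *Fix $K$ and $C$. If $0\in C$, equivalent admissible models satisfying* (P) *are equal. If $0\notin C$, each such model is equivalent to a continuum of others.*

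*Proof.* Thinning preserves Poisson laws, which gives the second claim. Let $0\in C$ and write $F_0(\mathbf s)=s_0B(\sigma\mathbf s)$, with $B>0$. As a function of $s_0$, $f_k(F)$ is $\exp(\nu_kBs_0)$ times a non-zero polynomial with non-negative coefficients. We repeatedly use that distinct exponentials are linearly independent over the polynomials.

*Recovering $F_0$.* As in Lemma 2.1(a), the map $(D_0\circ f)^{K+1}$ is constant. Apply (2.3) to $\mathbf s$ preceded by $K+1$ zeros, and take logarithms. Up to terms not involving $s_0$, the result is
$$\sum_{j=0}^K\lambda\cdot(D_0\circ f)^j(F(\mathbf s)).$$
Since $f$ is affine on $\{x_0=0\}$, this equals, again up to such terms,
$$\Lambda:=\sum_{k\in C}\lambda_kF_k+\sum_{k\notin C}\hat\lambda_kf_k(F),\qquad\hat\lambda_k:=\lambda_k+(1-\epsilon_{k-1})\,p_k\,g_{k-1}(0)\,\hat\lambda_{k-1},\tag{4.1}$$
where $\hat\lambda_0:=\lambda_0$.

If $\hat\lambda_k>0$ for some $k\notin C$, the largest exponent in $\Lambda$ is a fixed positive multiple of $B$. As $B(1,1,\ldots)=1$, this determines $F_0$.

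Otherwise $\Lambda$ is proportional to $s_0$, and so is known exactly. We advance it and argue in the same way, unless $\lambda_k=0$ for all $k\ge1$. In that last case $\Lambda=\lambda_0F_0$. The presence or absence of exponentials distinguishes the three cases, so equivalent models satisfy $F_0=\tilde F_0$.

*Recovering $p_k$ and $\nu_k$.* Advancing gives
$$q_k+p_kF_k=\tilde q_k+\tilde p_k\tilde F_k\tag{4.2}$$
for $k=1$. If (4.2) holds for some $k\le K$, advancing again gives
$$q_k+p_k\,e^{\nu_k(F_0-1)}(q_{k+1}+p_{k+1}F_{k+1})=\tilde q_k+\tilde p_k\,e^{\tilde\nu_k(F_0-1)}(\tilde q_{k+1}+\tilde p_{k+1}\tilde F_{k+1}).$$
Comparing exponentials yields $q_k=\tilde q_k$, $\nu_k=\tilde\nu_k$, and (4.2) for $k+1$. Hence $f=\tilde f$ and $F=\tilde F$.

*Recovering $\lambda_k$.* The functions $1,F_0,\ldots,F_K$ are linearly independent. Otherwise, take a relation $c+\sum_{k\ge j}c_kF_k=0$ with $c_j\ne0$ and $j$ maximal. Advance it, and retain the terms with exponent $\nu_jB$. For $j<K$ this is a relation starting at $F_{j+1}$, and for $j=K$ it says that $c_K=0$. Both are impossible.

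Now subtract (4.1) for the two models. The difference does not involve $s_0$. Its first sum is proportional to $s_0$, while its second has only positive exponents, so both sums vanish. By (2.2) and linear independence, $\lambda_k$ agrees in the two models for $k\in C$, and $\hat\lambda_k$ agrees for $k\notin C$. The recursion in (4.1) then gives $\lambda=\tilde\lambda$. $\square$

### 4.2. Consistent estimation

Let $\Theta$ be the set of all admissible models with $\{0,K\}\subseteq C$. Convergence in $\Theta$ means eventual equality of $K$ and $C$, convergence of the $p_k$, and convergence of all offspring and immigration laws in total variation.

**Corollary 4.2.** *There is an estimator $\hat\theta_N$, based on $Z_1,\ldots,Z_N$ only, that converges in probability to $\theta$ for every $\theta\in\Theta$.*

*Proof.* Let $\Theta_r$ consist of the models with $K\le r$ and $\mathbb E[I]\le r$ in which the remaining strict inequalities of (S) and (N) hold with margin at least $1/r$. These sets increase to $\Theta$. They are compact, by Markov's inequality and Fatou's lemma.

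For a finite word $w$ over $\mathbb N_0$, let $\pi_\theta(w)$ be its stationary probability. Let $\hat\pi_N(w)$ be its number of occurrences in the data, divided by $N$. Use the norm $\|\pi\|^2:=\sum_w\omega_w\pi(w)^2$, where $\omega_w>0$ and $\sum_w\omega_w|w|<\infty$.

Each generation multiplies the mean family size by $\varrho$ and takes at most $K+1$ time slots. So the probability that the population present at time $0$ has survivors or descendants at time $n$ decays geometrically, uniformly on $\Theta_r$. This has two consequences.

- On $\Theta_r$, the function $\theta\mapsto\pi_\theta(w)$ is a uniform limit of word probabilities of the process started empty, and these are continuous. Hence $\theta\mapsto\pi_\theta$ is continuous on $\Theta_r$. By Theorem 3.1 and compactness, it has a continuous inverse there.
- The covariance between events separated by $n$ slots decays geometrically in $n$. Hence $\mathbb E\|\hat\pi_N-\pi_\theta\|^2=O(1/N)$.

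Fix a dense sequence in each non-empty $\Theta_r$. Take the least $r$ whose sequence contains a model $\theta'$ with $\|\pi_{\theta'}-\hat\pi_N\|<N^{-1/4}$, and let $\hat\theta_N$ be the first such model. If there is none, let $\hat\theta_N$ be a fixed model.

If $\theta\in\Theta_{r_0}$, then with probability tending to one, $\hat\theta_N\in\Theta_{r_0}$ and $\|\pi_{\hat\theta_N}-\pi_\theta\|<2N^{-1/4}$. Continuity of the inverse completes the proof. $\square$

## 5. Discussion and concluding remarks

We have determined which pooled counts identify an age-structured branching process. With unknown laws both ends of the life cycle must be counted, and with Poisson laws only its beginning. Whether the intermediate groups are counted plays no role.

Two features of (N) cannot simply be dropped, even when all groups are counted.

- If $K=1$ and $G^{(1)}$ is Bernoulli, interchanging juveniles and adults produces an equivalent model, which in general is a different one.
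- A sterile adult group can imitate the juveniles. Take $K=3$, $g_2\equiv1$, $p_3=p_1$ and $g_3(u)=(q_2+p_2u)g_1(u)$. Merging group $0$ with group $2$, and group $1$ with group $3$, gives an equivalent model with $K=1$.

We do not know whether the conditions on $\mathbb P(G^{(k)}=0)$ and $\mathbb P(G^{(k)}=1)$ can be weakened to $\mathbb E[G^{(k)}]>0$.

Two further questions remain open. When $\{0,K\}\not\subseteq C$, we have not described the full equivalence classes, and it is natural to ask whether the constructions in Theorem 3.1(ii) generate them. In addition, Corollary 4.2 gives no rate of convergence. Different identifying censuses may allow very different precision, and comparing them would be useful for survey design.
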